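# The Bit Cost of Distributed Support Detection of Jointly Sparse Gaussian Signals

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to a factor $n^{o(1)}$, how many bits $V$ sensors must broadcast to identify the common support of their $k$-sparse signals of length $n$. Sensing matrices, amplitudes and noise are independent, Gaussian and private. Each sensor takes $m\sim\alpha(k+\sigma^2)$ measurements, where $\alpha>0$ is fixed and $\sigma^2=O(k)$ is the noise variance. We assume $\log n\ll k\le n/2$, $V\gg\log n$ and $\max\{\sigma^2,k-m+1\}\ge kn^{-o(1)}$; the last condition holds at every fixed signal-to-noise ratio. The cost is
$$\max\{k,\ nV^{-\alpha},\ n^{1/(1+\alpha)}\}.$$
One round of thresholding and voting attains it, and no amount of interaction or computation improves the exponent. In particular, for noiseless signals with $\log n\ll k=n^{o(1)}$ and $V\ge\sqrt n$, the cost jumps from $n^{o(1)}$ to $n^{1/2+o(1)}$ when $m$ drops from $k+1$ to $k$.

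*Index Terms*— Joint sparsity, support detection, communication complexity, thresholding, interactive protocols.

## 1. INTRODUCTION

Under the Joint Sparsity Model 2 (JSM-2), sensors observe different signals with the same support. A fusion center can find this support from very few measurements per sensor [1], and the number of sensors it needs is well understood [2]. However, it must first collect all measurements and sensing matrices.

In-network schemes replace this transfer with short messages. Greedy methods exchange candidate indices [3, 4]. The Distributed iterative Thresholding (DiT) algorithm of Fosson, Matamoros, Antón-Haro and Magli [5] exchanges support indicators and their local averages, and its successor [6] transmits only the indices whose status changes. The analyses in [5, 6] concern convergence, while accuracy is assessed by simulation. They leave open the question behind such designs: how little communication can identify the support?

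The closest results concern machines that share a single parameter vector. Amiraz, Krauthgamer and Nadler [7] showed that thresholding and voting can recover the support of a sparse normal mean with $o(n)$ bits. They asked whether their trade-off is optimal, and proposed the case of different vectors with a common support. Fonseca and Nadler [8] extended voting to regression with $m\gtrsim k\log n$. In the other direction, [9, 10] prove interactive lower bounds for sparse estimation using weak signals, and [11] extends the method of [9] to the detection of planted structures with bounded average likelihood ratio. To our knowledge, no matching bounds were available for JSM-2.

In this paper, we find the exact communication exponent of Gaussian JSM-2 with $m$ proportional to $k$, under the conditions in the abstract (Assumption 1). The scheme adapts the voting of [7, 8]. The main contribution is the converse. A standard direct-sum argument would reveal $k-1$ support indices and ask for the last one. This loses too much here, because a sensor that knows those indices can cancel part of their interference. We show instead that limited side information on the support does not permit such cancellation, and then that a short protocol is unlikely ever to exceed this limit.

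### 1.1. Notation

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $\gamma=\mathcal N(0,I_m)$. The columns of $A$ are $a_i$, and $A_U$ collects those with $i\in U$. We write $\mathrm{Ent}$ for Shannon entropy, $I(\cdot\,;\cdot)$ for mutual information, and $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. Recall that $H$ is a metric that bounds total variation, and that $H^2$ is jointly convex and at most the Kullback–Leibler divergence. The letter $C$ denotes positive constants, independent of $n$, that may change from line to line.

## 2. SIGNAL MODEL

The support $\Omega$ is a uniformly random $k$-subset of $\{1,\dots,n\}$. Sensor $v\in\{1,\dots,V\}$ holds $D_v=(A_v,y_v)$, where
$$y_v=A_vx_v+\eta_v .$$
The entries of $A_v\in\mathbb R^{m\times n}$ and the entries of $x_v$ on $\Omega$ are standard Gaussian, $x_v$ vanishes off $\Omega$, and $\eta_v\sim\mathcal N(0,\sigma^2I)$. All these Gaussian variables are independent.

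A *protocol* is a binary tree. Each internal vertex names a sensor, which broadcasts one bit as a randomized function of its data. Each leaf carries an estimate $\hat\Omega$. The path followed is the transcript $\Pi$, and the *cost* $B$ is the depth of the tree. Thus a sensor that is consulted spends at least one bit. Shared randomness can be fixed at its best value, so we omit it.

**Assumption 1.** Put $\nu=k+\sigma^2$. As $n\to\infty$:

(a) $k/\log n\to\infty$, $k\le n/2$ and $V/\log n\to\infty$;

(b) $\sigma^2=O(k)$ and $m/\nu\to\alpha\in(0,\infty)$;

(c) $\max\{\sigma^2,\,k-m+1\}\ge kn^{-o(1)}$.

Condition (c) holds at any fixed signal-to-noise ratio $k/\sigma^2$. Without noise it holds if $\alpha<1$, and also for every $m\le k$ if $k=n^{o(1)}$. Throughout, $c=1/(1+\alpha)$.

Note that $m=\Theta(k)$. By chi-square concentration, outside an event of probability $O(n^{-3})$ a given sensor satisfies, with uniform error terms,
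$$\|x\|^2+\sigma^2=(1+o(1))\nu,\qquad \|y\|^2=(1+o(1))m\nu. \tag{1}$$

## 3. DISTRIBUTED THRESHOLDING AND VOTING

### 3.1. Algorithm

Each active sensor thresholds a normalized version of the correlations used in [1, 2].

> **Algorithm 1** (parameters: $V_0\le V$, threshold $h$, quorum $\ell$)
>
> 1. Each sensor $v\le V_0$ computes $z_{v,i}=a_{v,i}^{\mathsf T}y_v/\|y_v\|$ for all $i$.
> 2. It broadcasts the indices with $|z_{v,i}|>h$, followed by an end marker.
> 3. $\hat\Omega$ is the set of indices broadcast at least $\ell$ times.

The statistic is standard Gaussian off the support and nearly $\mathcal N(0,1+\alpha)$ on it. A threshold crossed with probability $p$ on the support is therefore crossed with probability about $p^{1+\alpha}$ elsewhere. The parameters chosen below depend on $k$ and $\sigma$ only through $\alpha$.

### 3.2. Optimality

**Theorem 1.** *Let Assumption 1 hold, fix $\kappa>0$, and put*
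$$B^\star=\max\{k,\ nV^{-\alpha},\ n^{1/(1+\alpha)}\}.$$
*(i) Algorithm 1, with suitable parameters and aborted after $n^{\kappa}B^\star$ bits, satisfies $\Pr(\hat\Omega=\Omega)\to1$.*

*(ii) Every protocol of cost at most $n^{-\kappa}B^\star$ satisfies $\Pr(\hat\Omega=\Omega)\to0$.*

*Proof.* It suffices to prove each claim along some subsequence of any given subsequence, so we pass to subsequences freely.

#### Step 1: achievability

For $i\notin\Omega$, $z_{v,i}\sim\mathcal N(0,1)$. For $i\in\Omega$, put $\nu'=\|x\|^2+\sigma^2$. Given $(x,y)$, the column $a_i$ has law $\mathcal N(x_iy/\nu',(1-x_i^2/\nu')I)$. By (1), outside an event of probability $O(n^{-3})$,
$$z_{v,i}=\sqrt\alpha\,x_i+w+o(|x_i|+|w|), \tag{2}$$
where $x_i$ and $w$ are independent standard Gaussians. Assume $\min\{\log V/\log n,c\}\to\beta$. Then $B^\star\ge n^{1-\alpha\beta-o(1)}$.

Suppose $\beta>0$. Choose $\beta_1<\beta_2<\beta$ close to $\beta$, with $\beta_2<(1+\alpha)\beta_1$. Set $V_0=\lceil n^{\beta_2}\rceil$, $h^2=2(1+\alpha)\beta_1\log n$ and $\ell=\log n$. A sensor votes for a given true index with probability $n^{-\beta_1+o(1)}$, by (2). It votes for a given false index with probability $p_0\le2n^{-(1+\alpha)\beta_1}$. By Chernoff's bound, all true indices reach the quorum with probability $1-o(1)$. Some false index reaches it with probability at most $n(V_0p_0)^{\ell}\to0$. The expected number of bits is at most
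$$V_0+n^{o(1)}\big(kn^{\beta_2-\beta_1}+n^{1+\beta_2-(1+\alpha)\beta_1}\big)\le n^{\kappa/2}B^\star$$
when $\beta_1$ is close enough to $\beta$. Markov's inequality bounds the probability of aborting.

If $\beta=0$, take $h=1$, $V_0=\min\{V,\lceil\log^2n\rceil\}$ and $\ell=V_0\big(p_0+(\log n/V_0)^{1/3}\big)$, where $p_0=\Pr(|\mathcal N(0,1)|>1)$. By (2), the voting probability of a true index tends to a limit larger than $p_0$. Hoeffding's inequality and a union bound give success with $O(n\log^3n)$ bits. This proves (i).

#### Step 2: reductions for the converse

The success probability is at most $2^B/\binom nk\le2^{B-k}$, so we may assume $B>k/2$. Then $B^\star\ne k$ for large $n$, and $k\le2n^{1-\kappa}$. Assume $\log k/\log n\to\theta\in[0,1)$.

Relabel the sensors along each path in order of first appearance. The data are i.i.d. given $\Omega$, so the law of $(\Omega,\Pi)$ is unchanged. We may therefore replace $V$ by $\min\{V,B\}$. For either remaining value of $B^\star$, we get $V\le B$ and $BV^\alpha\le n^{1-\kappa}$. With $p=n^{-c\kappa}/V$, it follows that
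$$p\ge n^{-c},\qquad p^{-\alpha}B/n+Vp\le2n^{-c\kappa}. \tag{3}$$

For a tuple $T$ of $j\le k$ distinct indices, define a law $\mu_T$ of $(A,y)$ as follows. Draw $k$ independent columns from $\gamma$, and form $y$ from them with Gaussian amplitudes and noise. Put the first $j$ columns in positions $T$ of $A$, and fill the other positions with fresh Gaussian columns. The remaining $k-j$ columns are *hidden*. Thus $\mu_\Omega$ is the true law, while $A$ and $y$ are independent under $\mu_\emptyset$.

When $j<k$, let $g$ be one hidden column, $\xi$ its amplitude, and $y_0=y-\xi g$. From now on, $x$ denotes the other $k-1$ amplitudes; (1) remains valid. Overwriting a column $i\notin T$ with $g$ turns $\mu_T$ into $\mu_{T\cup i}$.

To draw a uniform pair $(T,i)$ with $i\notin T$, we first draw a set $U$ of size $\lceil n/2\rceil$, then $T$ inside $U$ and $i$ outside $U$. All estimates hold for each fixed $U$ and can be averaged. Write $Y=(A_U,y)$, and let $b\sim\gamma$ be independent of everything else.

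#### Step 3: estimates for one sensor

In the next three lemmas, $F$ is any measurable function with values in $[0,1]$, and the bounds are uniform in $F$.

**Lemma 1.** *Consider two Gaussian laws on $\mathbb R^m$ with equal means and covariances $\Sigma_0,\Sigma_1$. Suppose the eigenvalues of $\Sigma_0^{-1}\Sigma_1$ lie in $[1-\tau,1+\tau]$, with $\tau\le1/2$. Then $\mathbb E_1F\le e^{m\tau^2}(\mathbb E_0F)^{1/2}$. If $m\tau^2=o(\log n)$, then also $\mathbb E_1F\le n^{o(1)}(\mathbb E_0F+n^{-3})$.*

*Proof.* The likelihood ratio $L$ of $\mathcal N(0,s)$ to $\mathcal N(0,1)$ satisfies
$$\mathbb E_0L^{1+t}=s^{-t/2}(1+t-ts)^{-1/2}. \tag{4}$$
This is at most $e^{t^2\tau^2}$ if $t\ge1$ and $|s-1|\le\tau\le1/(2t)$. Diagonalization and Hölder's inequality give $\mathbb E_1F\le e^{tm\tau^2}(\mathbb E_0F)^{t/(1+t)}$. Take $t=1$ for the first claim, and let $t\to\infty$ slowly for the second. ∎

The next lemma is the source of the exponent. For $\nu_0>0$, define
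$$g'=\frac{\xi\,y}{\nu_0+\xi^2}+\Big(\frac{\nu_0}{\nu_0+\xi^2}\Big)^{1/2}b. \tag{5}$$
This is how $g$ would be distributed given $(\xi,y)$ if $y_0$ were white noise of variance $\nu_0$.

**Lemma 2.** *Let $R$ be independent of $\xi$ and determine $\nu_0$ and a matrix $\Sigma$, with $y\sim\mathcal N(0,\Sigma+\xi^2I)$ given $(R,\xi)$. Suppose that, outside an event of probability $O(n^{-3})$,*
$$\Sigma\succeq\lambda I,\qquad\nu_0=(1+o(1))\nu,\qquad\|y\|^2=(1+o(1))m\nu,$$
*where $\lambda>0$ is deterministic and $m\log n=o(\lambda^2)$. Then*
$$\mathbb EF(R,y,g')\le n^{o(1)}\big(p^{-\alpha}\,\mathbb EF(R,y,b)+p\big).$$

*Proof.* Let $\xi^\circ$ be an independent copy of $\xi$. Additive errors $n^{-3+o(1)}$ are negligible, so we restrict to $\xi^2,(\xi^\circ)^2\le6\log n$ and to typical $R$.

Apply the second claim of Lemma 1 twice. First, given $(R,\xi,y)$, replace the coefficient of $b$ in (5) by $1$; here $\tau=O(\log n/k)$. Second, given $(R,\xi,\xi^\circ,b)$, replace $y$ everywhere by $y^\circ\sim\mathcal N(0,\Sigma+(\xi^\circ)^2I)$; here $\tau=6\log n/\lambda$. Both times $m\tau^2=o(\log n)$.

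Now $(R,y^\circ)$ has the law of $(R,y)$ and is independent of $(\xi,b)$. Fix a typical value of it. The last argument of $F$ has become $b+sy^\circ/\|y^\circ\|$, with $s=\sqrt\alpha\,\xi+o(\sqrt{\log n})$. Let $z$ be its component along $y^\circ$, and put $z_0^2=2(1+\alpha)\log(1/p)$. The event $|z|>z_0$ has probability at most $n^{o(1)}p$. On its complement, the density of this argument with respect to $\gamma$ is
$$\mathbb E_\xi\big[e^{sz-s^2/2}\,;\ \xi^2\le6\log n\big]\le n^{o(1)}\,\mathbb E_\xi e^{\sqrt\alpha\xi z-\alpha\xi^2/2}\le n^{o(1)}e^{\alpha z^2/(2+2\alpha)}\le n^{o(1)}p^{-\alpha}.\qquad∎$$

Next we bound how noticeable the planted columns are when their positions are unknown.

**Lemma 3.** *Let $j<k$, let $T$ be a uniform $j$-tuple in $U$, and let the data follow $\mu_T$. Let $W=(y,g)$. If $m<k$ or $\sigma^2\ge kn^{-o(1)}$, we may also take $W=y_0$. Write $\mathbb E_0$ for expectation when $A_U$ and $W$ are made independent. For all $z\ge1$,*
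$$\mathbb EF(A_U,W)\le(3z)^{1/c}\,\mathbb E_0F(A_U,W)+\Lambda/z+3e^{-k},$$
*where $\Lambda=\big(1+n^{o(1)}(k/n)^c\big)^k-1$.*

*Proof.* Let $J$ be a subset of the $k-1$ columns that form $y_0$. Let $L_J$ be the density of (these columns, $W$) with respect to the product of the two marginals.

*Small $J$.* Suppose $1\le|J|\le c^2k/2$. By data processing, $\mathbb EL_J^c$ can only increase if $W$ is replaced by $(y_0,x)$. Given $x$, the dependence then consists of $m$ Gaussian pairs with squared correlation $\rho^2=\|x_J\|^2/(\|x\|^2+\sigma^2)$. Use (4) with $t=c$ and $s=1\pm\rho$, and then $1-c^2\rho^2\ge(1-\rho^2)^{c^2}$. This gives
$$\mathbb EL_J^c\le\mathbb E\big[(1-\rho^2)^{-cm/2}(1-c^2\rho^2)^{-m/2}\big]\le\mathbb E(1-\rho^2)^{-d_1},$$
where $d_1=c(1+c)m/2=(1-c^2+o(1))\nu/2$.

By Jensen's inequality, we may replace $\sigma^2$ by an independent chi-square variable with $\sigma^2$ degrees of freedom. Then $1-\rho^2$ is $\mathrm{Beta}(d_2,|J|/2)$, with $d_2=(\nu-1-|J|)/2$. Since $d_2-d_1\ge(c^2/4-o(1))\nu$,
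$$\mathbb EL_J^c\le\frac{\Gamma(d_2+|J|/2)}{\Gamma(d_2)}\cdot\frac{\Gamma(d_2-d_1)}{\Gamma(d_2-d_1+|J|/2)}\le\Big(\frac{\nu}{d_2-d_1-1}\Big)^{|J|/2}\le C^{|J|}.$$

*Large $J$.* Take $W=(y,g)$. Let $M$ be the covariance of $y$ given all $k$ columns, and $f(y|g)$ the density of $y$ given $g$. Data processing and Cauchy–Schwarz give, for every $J$,
$$\big(\mathbb EL_J^{1/4}\big)^2\le\mathbb E\big[(\det M)^{-1/4}\big]\ \mathbb E\big[f(y|g)^{-1/2}\big].$$
The first factor is at most $(kn^{-o(1)})^{-m/4}$. This is immediate if $\sigma^2\ge kn^{-o(1)}$. Otherwise $m\le k$, and by Bartlett's decomposition $\det M$ dominates a product of independent $\chi^2_d$ variables, $k-m<d\le k$. Since $\mathbb E(\chi_d^2)^{-1/4}\le Cd^{-1/4}$, the factor is at most $C^m(m!)^{-1/4}$.

The second factor equals $\mathbb E\int\sqrt{f(u|g)}\,du$, which is at most
$$\Big(\mathbb Ee^{\|y\|/2}\int_{\mathbb R^m} e^{-\|u\|/2}du\Big)^{1/2}\le e^{O(k)}k^{m/4}.$$
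Here we used that $\|y\|$ has the law of $\sqrt{(\chi_k^2+\sigma^2)\chi_m^2}\le(\chi_k^2+\sigma^2+\chi_m^2)/2$. Hence $\mathbb EL_J^{1/4}\le e^{o(k\log n)}$. For $W=y_0$, the same argument applies with $k-1$ columns.

By Markov's inequality and a union bound, there is an event $G$ of probability at least $1-e^{-k}$ on which all $L_J\le e^{o(k\log n)}$. Combining both ranges gives $\mathbb E[L_J^c\mathbf 1_G]\le(n^{o(1)})^{|J|}$ for every $J$.

*The mixture.* The density $Z$ of $(A_U,W)$ with respect to the product law is an average of likelihood ratios over uniform candidate positions $T'$. Averaging the term $T'$ over the fresh columns gives $L_J$, where $J$ is the set of planted columns lying in $T'$. A given $J$ occurs with probability at most $(2k/n)^{|J|}$. Concavity and subadditivity of $u\mapsto u^c$ yield
$$\mathbb E[Z^c\mathbf 1_G]\le\sum_J(2k/n)^{c|J|}\,\mathbb E[L_J^c\mathbf 1_G]\le1+\Lambda.$$
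Also $\mathbb E[1/Z]\le1$. The variable $Z^c+c/Z-1-c$ is nonnegative and at least $Z^c-2$, and its expectation on $G$ is at most $\Lambda+2e^{-k}$. Thus $\Pr(Z^c>3z)\le\Lambda/z+3e^{-k}$, which proves the lemma. ∎

#### Step 4: estimates for transcripts

We use the following result of Jayram [12, Theorem 7], in the form given in [9, Section 3].

**Lemma 4.** *Let the sensors have independent data. Let $P$ and $P'$ be the transcript laws when all data have law $\mu$ and $\mu'$, respectively. Let $P^v$ be the law when only sensor $v$ is switched to $\mu'$. Then $H^2(P,P')\le C\sum_vH^2(P,P^v)$, with $C$ absolute.*

Fix a sensor $v$ with data from $\mu_T$, where $|T|<k$. Given $T$, the other sensors have independent data, all from $\mu_T$ or all from $\mu_\emptyset$. We allow the protocol to be stopped early by a rule that depends on $T$ and the current vertex. Let $P$ be the law of the stopped transcript given $T$, and $P^{v,i}$ its law when sensor $v$ is switched to $\mu_{T\cup i}$. Put $I_v=I(D_v;\Pi\mid T)$, computed before the switch. When all sensors have the same law, conditional independence gives
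$$\sum_vI_v\le\mathrm{Ent}(\Pi\mid T)\le B. \tag{6}$$

The probability of reaching a vertex $u$ is a product of one factor per sensor. Let $w(u|T)$ be the product of the other sensors' factors, averaged over their data. Let $q(u|Y)$ be the factor of $v$, averaged over the columns outside $U$. Let $q_i(u|Y,b)$ be the same average with $a_i=b$ held fixed.

**Lemma 5.** *There are functions $\varphi_u(Y,b)\in[0,4]$, not depending on $T$, such that the sum*
$$\psi(T,Y,b)=\sum_uw(u|T)\,q(u|Y)\,\varphi_u(Y,b)$$
*over the internal vertices of the stopped tree satisfies*
$$\psi\le2,\qquad\mathbb EH^2(P,P^{v,i})\le5\,\mathbb E\psi(T,Y,g),\qquad\mathbb E\psi(T,Y,b)\le3I_v/n.$$

*Proof.* For two laws on the paths of a tree, telescoping gives the Hellinger-process identity (cf. [13])
$$H^2(Q_0,Q_1)=\sum_{u\text{ internal}}\sqrt{Q_0(u)Q_1(u)}\,H_u^2,$$
where $H_u$ is the distance between the two transitions at $u$.

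Take $Q_0=wq$ and $Q_1=wq_i$, and cut each path at its first vertex with $Q_1>4Q_0$. The subtree below such a vertex contributes at most $Q_0+Q_1\le5(\sqrt{Q_1}-\sqrt{Q_0})^2$ to $H^2$. Together with data processing, this gives
$$H^2_{\rm cut}\le H^2(wq,wq_i)\le5H^2_{\rm cut}.$$
The transitions differ only at vertices of $v$, where they do not depend on $T$. Define $\varphi_u$ as the average over $i\notin U$ of
$$\sqrt{q_i(u)/q(u)}\;H_u^2\;\mathbf 1\{q_i\le4q\text{ from the root through }u\},$$
read as $0$ if $q(u)q_i(u)=0$. Then $\varphi_u\in[0,4]$, and $\psi$ is the average over $i$ of $H^2_{\rm cut}$. In particular $\psi\le2$.

Given $(T,Y,g)$, the two transcript laws are $wq$ and $wq_i(\cdot|Y,g)$. Joint convexity therefore gives the second claim. Finally, $\mathbb EH^2(wq,wq_i(\cdot|Y,b))\le I(a_i;\Pi\mid T,Y)$. The columns outside $U$ are independent given $(T,Y)$, so these informations sum to at most $I_v$. There are at least $n/3$ of them. ∎

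#### Step 5: the converse for $\theta=0$

Give all other sensors the law $\mu_\emptyset$, and use no stopping. Then $\psi=\psi(Y,b)$ is the same function for all $T$ and $j$. Let $I_v$ refer to $j=0$.

Since $k=n^{o(1)}$, we have $\Lambda\le n^{-c+o(1)}\le n^{o(1)}p$. Apply Lemma 3 with $W=(y,g)$ and $z=1$. Under $\mathbb E_0$, the column $g$ has exactly the form (5), with $R=(A_U,x)$, $\nu_0=\|x\|^2+\sigma^2$ and $\Sigma=\nu_0I$. Lemma 2 applies with $\lambda=\nu/2$. For every $j<k$, we obtain
$$\mathbb E\psi(Y,g)\le C\,\mathbb E_0\psi(Y,g)+n^{o(1)}p\le n^{o(1)}\big(p^{-\alpha}I_v/n+p\big).$$
Move sensor $v$ from $\mu_\emptyset$ to $\mu_\Omega$ by planting the indices one at a time, in random order. By the triangle inequality this loses a factor $k^2=n^{o(1)}$. Lemmas 4 and 5, with (3) and (6), now show that the transcript laws under $\mu_\emptyset^{\otimes V}$ and $\mu_\Omega^{\otimes V}$ satisfy $\mathbb EH^2\le n^{-c\kappa+o(1)}$. Under the first law, the success probability is at most $1/\binom nk$. This proves (ii) for $\theta=0$.

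#### Step 6: side information, for $\theta>0$

We can no longer afford to lose powers of $k$. Fix $\delta>0$ with $4\delta<\min\{\theta,\,c(1-\theta),\,c\kappa\}$, and put
$$\varepsilon=n^{-\delta},\qquad\Delta=\varepsilon^2k,\qquad\nu_0=\nu+\varepsilon k.$$
From now on $|T|=k-1$. Let $\Sigma=A_TA_T^{\mathsf T}+\sigma^2I$.

For some $\lambda=kn^{-o(1)}$, the event $G=\{\Sigma\succeq\lambda I\}$ fails with probability $O(n^{-4})$. This is clear if $\sigma^2\ge kn^{-o(1)}$. Otherwise $k-1-m\ge kn^{-o(1)}$, and it follows from $\Pr(s_{\min}(A_T)\le\sqrt{k-1}-\sqrt m-t)\le e^{-t^2/2}$ [14]. Thus Lemma 2 applies with $R=(T,A_U)$.

The next lemma says that, for an observer with $O(\Delta)$ nats of side information on $T$, the hidden column is essentially no more predictable than $g'$.

**Lemma 6.** *Let $\pi_u(T,Y)$ and $\bar\pi_u(Y)$ be two families of nonnegative weights, each with sum at most $n$. Let $\varphi_u(Y,\cdot)$ take values in $[0,4]$. Then*
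$$\mathbb E\sum_{u:\ \pi_u\le e^{3\Delta}\bar\pi_u}\pi_u\,\varphi_u(Y,g)\le C\,\mathbb E\sum_u\pi_u\,\varphi_u(Y,g')+O(n^{-3}).$$

*Proof.* On $G$, given $(T,A_U)$, we can write $y_0=y'+\sqrt{\varepsilon k}\,\zeta$, where $y'\sim\mathcal N(0,\Sigma-\varepsilon kI)$ and $\zeta\sim\gamma$ are independent. Put $r=\xi g+\sqrt{\varepsilon k}\,\zeta$, so that $y=y'+r$. Let $Q$ be the law obtained by drawing instead $y'\sim\mathcal N(0,\nu I)$, independently of $(T,A_U)$.

Under both laws, the conditional law of $g$ given $(T,Y,\xi,r)$ is the same, and it depends only on $(\xi,r)$. Let $\Phi_u(Y,\xi,r)$ be the corresponding mean of $\varphi_u(Y,g)$. Put
$$\bar\Phi_u(Y,\xi)=\mathbb E_b\,\varphi_u(Y,g')=\mathbb E_Q[\varphi_u(Y,g)\mid Y,\xi].$$
Under $Q$, given $(Y,\xi)$, the pair $(g,r)$ consists of $m$ independent Gaussian pairs with a common correlation $\rho$. Conditioning on $r$ reduces the variance of each entry of $g$ from at most $1$ to $\varepsilon k/(\varepsilon k+\xi^2)$. Hence $\rho^2\le\xi^2/(\varepsilon k)$.

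Nelson's hypercontractive inequality [15] states that $\|\mathbb E[f(g)\mid r]\|_{L^t}\le\|f(g)\|_{L^s}$ when $1<s\le t$ and $\rho^2(t-1)\le s-1$. For $|\xi|\le\log n$, take $s=1+1/\log n$ and $t=\varepsilon k/\log^3n$. We get
$$\|\Phi_u\|_{L^t}\le(4^{s-1}\bar\Phi_u)^{1/s}\le C_0(\bar\Phi_u+n^{-4})$$
for an absolute constant $C_0$. By Markov's inequality, the event
$$\mathcal B_u=\{|\xi|\le\log n,\ \Phi_u>eC_0(\bar\Phi_u+n^{-4})\}$$
has $Q(\mathcal B_u\mid Y,\xi)\le e^{-t}$. Let $F(A_U,y')$ be the average of $n^{-1}\sum_u\bar\pi_u\mathbf 1_{\mathcal B_u}$ over $(g,\zeta,\xi)$. Then $F\in[0,1]$ and $\mathbb E_QF\le e^{-t}$.

Put $\Delta'=\varepsilon^{3/2}k$, so that $\Delta\ll\Delta'\ll t$. We pass from $Q$ to the true law in three moves. After each move, the expectation of $F$ is at most $e^{-\Delta'/C}$.

1. Replace $y'$ by a copy of $y_0$ independent of $A_U$. Given $x$, its covariance is $(\|x\|^2+\sigma^2)I$. Outside probability $e^{-\Delta'/C}$, this differs from $\nu I$ by a relative amount at most $\varepsilon^{3/4}$. Apply the first claim of Lemma 1.
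2. Restore the dependence between $A_U$ and $y_0$ by Lemma 3. Here $\log(1+\Lambda)\le kn^{-c(1-\theta)+o(1)}=o(\Delta')$. Take $\log z$ to be a sufficiently small constant times $\Delta'$.
3. On $G$, given $(T,A_U)$, replace $y_0$ by the true $y'$. The first claim of Lemma 1 applies with $\tau=\varepsilon k/\lambda$, and $m\tau^2\le\varepsilon^2kn^{o(1)}=o(\Delta')$.

On $G$, we may replace $\varphi_u(Y,g)$ by $\Phi_u$ on the left side of the claim. The terms on $G\cap\mathcal B_u$ then contribute at most $4ne^{3\Delta-\Delta'/C}=O(n^{-3})$. The events $G^c$ and $|\xi|>\log n$ contribute $O(n^{-3})$. Elsewhere, $\Phi_u\le eC_0(\bar\Phi_u+n^{-4})$. ∎

#### Step 7: the converse for $\theta>0$

Let $P_T(u)$ be the probability of reaching $u$ when all sensors have law $\mu_T$. Let $\bar P$ be its average over all $(k-1)$-subsets of $\{1,\dots,n\}$.

*Stopping rules.* List $\Omega$ in random order as $\omega=(\omega_1,\dots,\omega_k)$. Split $\{1,\dots,k\}$ into $K=O(\varepsilon^{-2}\log n)$ blocks $J_1,\dots,J_K$, each of size at most $\Delta/\log n$. Let $\omega^{(l)}$ denote the entries outside block $l$. We say that rule $l$ *fires* at $u$ if
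$$P_T(u)>e^{2\Delta}\bar P(u)\quad\text{for some $(k-1)$-set $T$ containing }\omega^{(l)}.$$
Let $\Pi_l$ be the transcript stopped when rule $l$ first fires. For a fixed vertex $u$ and uniform $\omega$, Markov's inequality and a union bound give
$$\Pr(\text{rule $l$ fires at }u)\le n^{|J_l|}e^{-2\Delta}\le e^{-\Delta}. \tag{7}$$

*One index has little influence.* Fix $j\in J_l$. Put $i=\omega_j$, and let $T=\omega_{-j}$ be the tuple of the other entries. Rule $l$ depends only on $T$, so Step 4 applies to $\Pi_l$, with all sensors at $\mu_T$.

For a sensor $v$, write $P_T=fw$, where $f(u|T)=\mathbb E[q(u|Y)\mid T]$. Likewise write $\bar P=\bar f\bar w$, where $\bar f$ is the product of the transitions of $\bar P$ at the vertices of $v$, and $\bar w$ is the product of the others. Undefined transitions are set to $1/2$. Both $\bar fw$ and $q\bar w$ are reaching probabilities of processes on the tree, so each sums to at most $B\le n$ over the internal vertices.

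The vertices with $f<e^{-\Delta}\bar f$ therefore contribute at most $4ne^{-\Delta}$ to $\mathbb E\psi(T,Y,g)$. Those with $P_T(u)=0$ contribute nothing. At every other internal vertex of the stopped tree,
$$w=P_T/f\le e^{3\Delta}\bar P/\bar f=e^{3\Delta}\bar w.$$
Apply Lemma 6 with $\pi_u=wq$ on the internal vertices of the stopped tree, and $\bar\pi_u=\bar wq$ on those of the full tree. Lemmas 2 and 5 then give
$$\mathbb E\psi(T,Y,g)\le C\,\mathbb E\psi(T,Y,g')+O(n^{-3})\le n^{o(1)}\big(p^{-\alpha}I_v/n+p\big).$$
By Lemmas 4 and 5, with (3) and (6), the laws of $\Pi_l$ satisfy $\mathbb EH^2(P_T,P_{T\cup i})\le n^{-c\kappa+o(1)}$.

Let $\tilde P_T$ be the average of $P_{T\cup i}$ over $i\notin T$. Convexity and the triangle inequality give $\mathbb EH^2(\tilde P_T,P_{T\cup i})\le4\,\mathbb EH^2(P_T,P_{T\cup i})$. Moreover, $P_{T\cup i}\le n\tilde P_T$, and $z\log z-z+1\le C(\log n)(\sqrt z-1)^2$ on $[0,n]$. Hence, under the true model,
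$$I(\omega_j;\Pi_l\mid\omega_{-j})\le n^{-c\kappa+o(1)}\qquad(j\in J_l). \tag{8}$$

*Conclusion.* Let $\Pi_*$ be the shortest of $\Pi_1,\dots,\Pi_K$. It is determined by its length and any one $\Pi_l$. Using the chain rule twice, and then (8),
$$\begin{aligned}\mathrm{Ent}(\omega\mid\Pi_*)&\ge\sum_l\mathrm{Ent}(\omega_{J_l}\mid\omega^{(l)},\Pi_*)\\&\ge\sum_l\sum_{j\in J_l}\mathrm{Ent}(\omega_j\mid\omega_{-j},\Pi_l)-K\log(n+1)\\&\ge k\log(n-k+1)-kn^{-c\kappa+o(1)}-K\log(n+1).\end{aligned}$$
Since $\mathrm{Ent}(\omega)\le k\log n$, the choice of $\delta$ gives
$$I(\omega;\Pi_*)\le2k^2/n+kn^{-c\kappa+o(1)}+K\log(n+1)=o(\Delta).$$
Let $\mathcal E$ be the event that some rule fires at $\Pi_*$, or that $\Pi_*$ is a leaf labeled $\Omega$. Success implies $\mathcal E$. If $\omega$ and $\Pi_*$ were independent, then by (7) the probability of $\mathcal E$ would be at most $Ke^{-\Delta}+1/\binom nk\le(K+1)e^{-\Delta}$. Data processing for the indicator of $\mathcal E$ yields
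$$\Pr(\hat\Omega=\Omega)\le\Pr(\mathcal E)\le\frac{I(\omega;\Pi_*)+\log2}{\Delta-\log(K+1)}\to0.$$
This completes the proof of Theorem 1. □

## 4. CONSEQUENCES

The table evaluates Theorem 1 in four regimes, all under Assumption 1.

| Regime | Optimal cost |
|---|---|
| $V=n^{o(1)}$ | $n^{1+o(1)}$ |
| $\sigma=0$, $m\sim k/2$, $k\le n^{2/3}\le V$ | $n^{2/3+o(1)}$ |
| $\sigma=0$, $m=k=n^{o(1)}$, $V\ge\sqrt n$ | $n^{1/2+o(1)}$ |
| $\sigma^2=k$, $m=6k$, $k\le n^{1/4}\le V$ | $n^{1/4+o(1)}$ |

In small networks, total traffic comparable to the length-$n$ indicator vectors of DiT is thus unavoidable. Adding sensors lowers the *total* cost as $V^{-\alpha}$, until it reaches $\max\{k,n^{1/(1+\alpha)}\}$.

The third row concerns the fewest measurements with which a sensor can reconstruct its signal once the support is known. With $m=k+1$ noiseless measurements, a single sensor almost surely identifies $\Omega$ by exhaustive search [1], and can announce it with $k\lceil\log_2n\rceil=n^{o(1)}$ bits. Saving the last measurement therefore costs $n^{1/2+o(1)}$ bits. This also shows that condition (c) cannot simply be dropped.

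The converse applies on any network graph whose transmission schedule is determined by the preceding messages, since each message can be treated as a broadcast. If only one designated node must learn $\Omega$, the lower bound decreases by at most $k\lceil\log_2n\rceil$. In the other direction, routing the votes of Algorithm 1 to that node multiplies the cost by at most the diameter of the graph.

## 5. CONCLUSIONS

Under Assumption 1, the optimal broadcast cost of support detection in Gaussian JSM-2 is $\max\{k,nV^{-\alpha},n^{1/(1+\alpha)}\}$, up to a factor $n^{o(1)}$. One round of voting has the same exponent as the best interactive protocol.

The theorem does not cover $k=O(\log n)$, nor the nearly noiseless cases excluded by condition (c), such as $\sigma=0$ and $m=k$ with $k$ a power of $n$. It also charges a bit to every sensor consulted, so it does not address models in which silence conveys information for free.
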